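\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax \let\endproof\relax
\usepackage{amsmath,amsfonts,amssymb,mathtools,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\W}{\mathsf{W}}

\title{\LARGE \bf The Minimax Rate of Input Estimation in Invertible H\"older-Smooth Systems with Bounded Noise Is Logarithmic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the inputs of a known non-linear system can be recovered from $T$ noisy measurements of its full state.
The input is bounded and changes by at most $L$ per step.
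The process and measurement noise are independent i.i.d.\ sequences, zero-mean and bounded by $b$.
Linear dynamics allow an error of order $b/\sqrt N$, where $N\approx\min\{T,(b/L)^{2/3}\}$.
We prove that over invertible control-affine systems with H\"older smoothness $s>1$ and a well-conditioned input matrix, the minimax error has order $(\log N)^{-s}$.
The lower bound holds for a scalar integrator with a small sinusoidal ripple, even when both noise laws and the initial state are known.
The matching estimator needs neither the noise laws nor stability, although it is not computationally efficient.
It attains a polynomial rate if the dynamics are also analytic in a strip.
\end{abstract}

\section{INTRODUCTION}

An input estimator reads the outputs of a known dynamical system and reconstructs the inputs that drove it.
In \emph{Learning-from-Observations}, these estimates replace the unrecorded actions of an expert, and the systems of interest are usually non-linear.

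Curi, Levy and Krause \cite{curi} proposed an estimator, AdaL-IE, that assumes a Lipschitz input and bounded zero-mean noise of unknown law.
For linear systems, they bound its error by a bias term and a variance term.
They extend it to control-affine systems by linearizing around the measured states, and they leave the error of this step unquantified.

We ask how far any estimator can improve on that extension.
Suppose that the input changes by at most $L$ per step, the noise is bounded by $b$, and the horizon is $T$.
For a linear system with measured state, one balances bias and variance by averaging
\begin{equation}
N=\left\lfloor\min\{T,(b/L)^{2/3}\}\right\rfloor \label{eq:N}
\end{equation}
measurements, which gives an error of order $b/\sqrt N$.
Substituting measurements for states in a non-linear model adds an error of order $b^2$ times the curvature, which averaging does not reduce.
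One might hope that a better correction restores the linear rate.
In general, no correction does.

\textbf{Our Contributions:}
We determine the minimax rate for invertible systems of smoothness $s>1$ with a measured full state and bounded inputs (Assumptions~\ref{a:system}--\ref{a:noise}).
Theorem~\ref{t:lower} gives a scalar system and noise laws, chosen according to $N$, for which every estimator has error at least of order $(\log N)^{-s}$.
Accuracy $\varepsilon$ thus requires $N\ge\exp(c\,\varepsilon^{-1/s})$, whereas $N$ of order $\varepsilon^{-2}$ suffices for linear systems.
Theorem~\ref{t:upper} attains this rate in every dimension, for unknown noise laws and without stability or stationarity.
In particular, the linearization error can be removed for invertible systems.
The same estimator has a polynomial rate when the dynamics are also analytic in a strip.
Section~\ref{s:ext} shows that infinite differentiability does not give a polynomial rate uniformly over initial states.
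It also gives a non-invertible system for which, with unknown noise laws and an uncertain initial state, the order of the linearization error is optimal.

\subsection{Related Work}

Unbiased minimum-variance input estimation for linear systems is developed in \cite{gillijns}.
For non-linear systems, recent work treats the structure of systems with unknown inputs \cite{martinelli} and worst-case state reconstruction under bounded measurement errors \cite{baranowski}.
Our question is how much averaging can achieve when the noise is random.

With a constant input, our model is a non-linear autoregression with measurement error.
Comte and Taupin \cite{comte} and Dedecker, Samson and Taupin \cite{dedecker} give upper bounds for its parameters.
They assume a stationary, weakly dependent state and a known measurement noise density, and they obtain parametric rates when the dynamics are smooth enough relative to that density.
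For bounded noise and an invertible system, we estimate the input without these assumptions and prove a matching lower bound.

When the noise law is unknown, identifiability is studied in \cite{schennach,gassiatHMM,gassiat}.
The closest work to our upper bound is that of Gassiat, Le Corff and Leh\'ericy \cite{gassiat}.
They identify a signal with two dependent components, including a signal on the graph of an injective map, by comparing zeros of entire functions and applying Hadamard's factorization theorem.
Their rates are powers of $\log\log N/\log N$ and concern signals with a density, which a signal on a graph does not have.
Steps 1 and 2 in the proof of Proposition~\ref{p:stability} are quantitative forms of their dependence condition and their comparison of zeros.
Steps 3 and 4 replace Hadamard's theorem by an argument that uses the known dynamics and loses no $\log\log N$ factor.

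Logarithmic rates are classical in deconvolution \cite{fan} and in the estimation of non-smooth functionals \cite{lepski}, where a whole density or function is unknown.
Our lower bound holds even when the only unknown is one constant input.
It combines mode locking in Arnold's circle map \cite{arnold} with the Poisson summation argument used to smooth lattice Gaussians \cite{micciancio}.
Our estimator follows the method of Le Cam and Birg\'e of testing between convex sets of laws \cite{birge}.

\section{BACKGROUND AND PROBLEM STATEMENT}

\subsection{Mathematical Notation}

Vector norms are Euclidean and matrix norms are induced.
The product $z\cdot z'=\sum_jz_jz'_j$ is bilinear, and $\nabla$ denotes a gradient or Jacobian.
The norm $\|F\|_{C^s}$ is the maximum of the supremum norms of the derivatives of orders $0,\dots,\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-H\"older constant of the last of them.
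We write $\mathrm{TV}$ for total variation distance.
The Wasserstein distance is $\W(P,P')=\sup_\psi(P\psi-P'\psi)$, where $\psi$ ranges over 1-Lipschitz functions and $P\psi=\int\psi\,dP$.

The Fourier transform is $\hat F(\xi)=\int F(x)e^{-i\xi\cdot x}dx$.
We fix a kernel $k$ on $\R^n$ such that $\hat k$ is smooth, equals one for $\|\xi\|\le1/2$, and vanishes for $\|\xi\|\ge1$.
We set $k_\Omega(x)=\Omega^nk(\Omega x)$.
Finally, $\D(t)=\{z\in\mathbb C^n:\max_j|z_j|\le t\}$.

\subsection{Input Estimation in Non-Linear Systems}

The state $x_t\in\R^n$ and the input $u_t\in\R^m$, with $m\le n$, satisfy
\begin{equation}
\left\{\begin{aligned}
x_{t+1}&=g(x_t)+h(x_t)u_t+\epsilon_t\\
y_t&=x_t+\nu_t.
\end{aligned}\right. \label{eq:system}
\end{equation}
This is the non-linear model of \cite{curi} with output matrix $I$.
A constant output matrix of full column rank reduces to this case.
We write $G_u(x)=g(x)+h(x)u$.
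Given $y_0,\dots,y_T$ and $t<T$, the task is to estimate $u_t$.

\begin{assumption}[System Knowledge]\label{a:system}
The maps $g$ and $h$ are known.
There are $s>1$ and $0<\lambda\le\Lambda$ such that $\|\nabla G_u\|_{C^{s-1}}\le\Lambda$ for $\|u\|\le1$, and all singular values of every $h(x)$ lie in $[\lambda,\Lambda]$.
We know a point $\hat x_0$ such that $x_0-\hat x_0$ is zero-mean and bounded by $b$.
\end{assumption}

\begin{definition}[Invertible and Analytic Systems]
The system is \emph{invertible} if $\|G_u(x)-G_u(x')\|\ge\lambda\|x-x'\|$ for all $x,x'$ and $\|u\|\le1$.
It is \emph{$\rho$-analytic} if each such $G_u$ extends holomorphically to a neighborhood of the strip $\|\mathrm{Im}\,z\|\le\rho$, with $\|\nabla G_u\|\le\Lambda$ on the strip.
\end{definition}

\begin{remark}
An Euler discretization of a Lipschitz vector field is invertible when the step is short.
For a pendulum, it is also analytic.
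\end{remark}

\begin{assumption}[Input Functions]\label{a:input}
Each $u_t$ is an unknown function of $t$ and $y_0,\dots,y_t$.
Almost surely, $\|u_t\|\le1$ and $\|u_{t+1}-u_t\|\le L$, where $L\ge0$ is known.
\end{assumption}

\begin{remark}
In \cite{curi}, the input is Lipschitz for the distance $|t-t'|+\|y_t-y_{t'}\|$.
Our lower bounds use deterministic inputs, which satisfy that condition.
Our upper bound covers the bounded feedback laws of \cite{curi} when consecutive outputs differ by at most some $D$, with $L(1+D)$ in place of $L$.
For $L=0$, we have $N=T$.
\end{remark}

\begin{assumption}[System Noise]\label{a:noise}
The sequences $\{\epsilon_t\}$ and $\{\nu_t\}$ are each i.i.d., zero-mean, and bounded in norm by a known $b$.
The two sequences and $x_0$ are mutually independent.
\end{assumption}

The \emph{minimax error} of a class of systems is
\[
\sup_{g,h,\hat x_0}\ \inf_{\hat u_t}\ \sup\ \E\|\hat u_t-u_t\|.
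\]
The inner supremum runs over the admissible inputs and the laws of the noise and of $x_0$.

\section{LOGARITHMIC LOWER BOUND}\label{s:lower}

\subsection{System Construction}

For an integer $K\ge1$, let $\Delta=b/K$ and $\sigma=b/\sqrt K$.
We take $n=m=1$, $h\equiv1$, $x_0=0$, and
\begin{equation}
g(x)=x-\eta\sin(2\pi x/\Delta), \label{eq:ripple}
\end{equation}
where $0<\eta\le\min\{1,\Delta/(4\pi)\}$.
Then $1/2\le g'\le3/2$.
The process noise takes the value $j\Delta$ with probability proportional to $e^{-(j\Delta)^2/(2\sigma^2)}$, for integers $|j|\le K$.
The measurement noise is $\mathcal N(0,\sigma^2)$ conditioned on $[-b,b]$.

The idea is that the process noise moves the state by whole periods of the ripple, so it never changes the phase of the state.
An input of size $\eta$ shifts this phase by at most a quarter period, after which the ripple cancels the input.
The input therefore causes no drift.
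To see the phase shift, an estimator has to resolve the lattice through the measurement noise.
The next lemma shows that this takes exponentially long in $K$.
In this section, $C$ denotes absolute constants.

\begin{lemma}\label{l:hide}
Let $S_j=\sum_{i<j}\epsilon_i$ and $Z=\{S_j+\nu_j\}_{j\ge0}$.
Let $\phi$ be a deterministic sequence that vanishes unless $j_0<j<j_0+\ell$, where $j_0\ge0$. Then
\[
\mathrm{TV}(Z,Z+\phi)\le C\ell e^{-K/2}+\frac1{2\sigma}\Big(\sum_j(\phi_{j+1}-\phi_j)^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
We may assume $\ell e^{-K/2}\le1$.
Put $w_i=S_{j_0+i}-S_{j_0}$ for $0\le i\le\ell$, and $z_i=w_i+\nu_{j_0+i}+\phi_{j_0+i}$ for $0<i<\ell$.
The sequence $Z+\phi$ is a fixed function of $(z,w_\ell)$ and of noise variables independent of this pair.
So it suffices to compare the laws of $(z,w_\ell)$ under $\phi$ and under $0$.

First remove the restriction to $[-b,b]$ from the $2\ell-1$ noise variables involved.
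By Gaussian tail bounds, this changes either law by at most $C\ell e^{-K/2}$.
The density of $(z,w_\ell)$ on $\R^{\ell-1}\times\Delta\mathbb Z$ is now proportional to the sum of $e^{-Q/(2\sigma^2)}$ over $w_1,\dots,w_{\ell-1}\in\Delta\mathbb Z$, where
\[
Q=\sum_{i=1}^{\ell}(w_i-w_{i-1})^2+\sum_{i=1}^{\ell-1}(z_i-\phi_{j_0+i}-w_i)^2.
\]
In the summation variables, the quadratic part of $Q$ has a matrix $H$ with $I\preceq H\preceq5I$.
By Poisson summation, the sum equals $\Delta^{1-\ell}$ times the corresponding integral, with relative error at most
\[
\sum_{p\in\mathbb Z^{\ell-1}\setminus\{0\}}e^{-2\pi^2Kp^\top H^{-1}p}\le(1+3e^{-3K})^\ell-1.
\]
This is at most $4\ell e^{-3K}<1/2$, uniformly in $z$, $w_\ell$ and $\phi$.
Replacing the sum by the integral and renormalizing thus changes either law by at most $C\ell e^{-3K}$.

After this replacement, the law of $w_\ell$ does not depend on $\phi$.
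Given $w_\ell$, the vector $z$ is a Gaussian random walk bridge, shifted by $\phi$, plus independent Gaussian noise.
The Kullback--Leibler divergence between the bridge and its shift is $\sum_j(\phi_{j+1}-\phi_j)^2/(2\sigma^2)$.
Data processing and Pinsker's inequality give the claim.
\end{proof}

\subsection{Indistinguishable Inputs}

\begin{proposition}\label{p:lower}
There is an absolute constant $C_*$ with the following property.
Suppose that $N\ge3$ and $K\ge C_*\log(N\Delta/\eta)$.
Then, for the system and noise laws above and any $t<T$, every estimator has $\E|\hat u_t-u_t|\ge\eta/4$ for some admissible deterministic input.
\end{proposition}

\begin{proof}
We compare the zero input with
\[
u'_j=\max\{\eta-L|j-t|,0\},\qquad 0\le j<T.
\]
For the analysis, extend both inputs by zero after the horizon.
Since $g(x+\Delta)=g(x)+\Delta$, the two state sequences are $S_j$ and $S_j+\phi_j$, where
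\[
\phi_0=0,\qquad\phi_{j+1}=g(\phi_j)+u'_j.
\]
The map $g$ is increasing, $g(0)=0$, and $g(\Delta/4)=\Delta/4-\eta$.
Hence $0\le\phi_j\le\Delta/4$ for all $j$.
Moreover,
\[
\phi_{j+1}-\phi_j=g(\phi_j)-g(\phi_{j-1})+u'_j-u'_{j-1}.
\]
By induction, these differences are non-negative for $j\le t$.
After $t$, once a difference is non-positive, so are all later ones.
Thus $\phi$ is unimodal.

Let $j_0$ be the first index with $u'_{j_0}>0$.
The support of $u'$ is an interval of at most $\min\{T,b/L+1\}\le N^2$ indices.
Put $\mu=\Delta/(4\eta)$.
Since $\sin(2\pi x/\Delta)\ge4x/\Delta$ on $[0,\Delta/4]$, we have $\phi_{j+1}\le(1-1/\mu)\phi_j$ for $j\ge j_0+N^2$.
With $\ell=N^2+\lceil\mu^2\rceil$, this gives
\[
\sum_{j\ge j_0+\ell}\phi_j\le\frac\Delta4\mu e^{-\mu}\le\frac\Delta4.
\]

Let $\bar\phi$ equal $\phi$ before $j_0+\ell$ and zero from then on.
The measurement noise has a unimodal density bounded by $1/\sigma$, so a shift by $a$ changes its law by at most $|a|/\sigma$.
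Therefore $\mathrm{TV}(Z+\bar\phi,Z+\phi)\le\Delta/(4\sigma)$.
The sequence $\bar\phi$ is also unimodal, so $\sum_j(\bar\phi_{j+1}-\bar\phi_j)^2\le(\Delta/4)(\Delta/2)$.
By Lemma~\ref{l:hide},
\[
\mathrm{TV}(Z,Z+\phi)\le C(N\Delta/\eta)^2e^{-K/2}+\frac1{2\sqrt K}\le\frac12
\]
when $C_*$ is large.
The two inputs differ by $\eta$ at time $t$.
The two expected errors therefore sum to at least $\eta(1-\mathrm{TV})\ge\eta/2$.
\end{proof}

\begin{theorem}\label{t:lower}
Let $s>1$, $b>0$, $0<\kappa\le1/2$, and $N\ge N_0(s,b,\kappa)$.
There are admissible noise laws and a scalar system with $h\equiv1$ and $\|g'-1\|_{C^{s-1}}\le\kappa$ such that, for any $t<T$, every estimator has
\[
\E|\hat u_t-u_t|\ge c_s\,\kappa\Big(\frac b{\log N}\Big)^s
\]
for some admissible deterministic input.
Here $c_s>0$ depends only on $s$.
The estimator may know $x_0$ and both noise laws.
\end{theorem}

\begin{proof}
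Take $K=\lceil2C_*\log N\rceil$ and $\eta=c\kappa\Delta^s$.
For large $N$, we have $\Delta\le1$ and $\Delta/\eta\le N$.
A small $c=c(s)$ ensures $\|g'-1\|_{C^{s-1}}\le\kappa$ and $\eta\le\Delta/(4\pi)$.
Apply Proposition~\ref{p:lower}.
\end{proof}

The bound extends to all $m\le n$ by appending noiseless coordinates with identity dynamics and zero input.

\section{MINIMAX INPUT ESTIMATOR}\label{s:upper}

In this section, the constants depend only on $n,s,b,\lambda,\Lambda$, and also on $\rho$ in the analytic case.

\subsection{Estimator Architecture}

A \emph{hypothesis} is a triple $\theta=(u,p_1,p_2)$, where $\|u\|\le1$ and $p_1,p_2$ are zero-mean laws on the ball of radius $2b$.
These are candidates for the laws of $\nu_j$ and $\epsilon_j+\nu_{j+1}$.
If the measurement noise law is known, we allow only that $p_1$.
For a center $\bar x\in\mathbb Z^n$, let $\mathcal P_{\bar x}(\theta)$ be the set of laws of
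\begin{equation}
(X+\zeta_1,\ G_u(X)+\zeta_2). \label{eq:pair}
\end{equation}
Here $X,\zeta_1,\zeta_2$ are independent, $\zeta_i\sim p_i$, and $X$ has any law with $\|X-\bar x\|\le\Lambda b+\Lambda+b+\sqrt n$.
This set is convex.
Leaving the law of $X$ free is what removes the need for stationarity.

Set $\delta=N^{-1/(n+4)}$.
Let $\Theta$ be a maximal $\delta/8$-separated set of hypotheses for the metric
\[
\Lambda\|u-u'\|+\W(p_1,p_1')+\W(p_2,p_2').
\]
Rounding locations to a grid of mesh $c\delta$ and masses to multiples of $c\delta^{n+1}$ shows that $\log|\Theta|\le C\delta^{-n}\log(1/\delta)$.

Two hypotheses $\theta,\theta'\in\Theta$ are \emph{rivals} if $\W(P,P')>\delta$ for every center $\bar x$ and all $P\in\mathcal P_{\bar x}(\theta)$, $P'\in\mathcal P_{\bar x}(\theta')$.
For two rivals and each center, there is a single 1-Lipschitz function $\psi=\psi_{\bar x,\theta,\theta'}$ with
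\begin{equation}
P\psi\ge\delta/2,\qquad P'\psi\le-\delta/2 \label{eq:test}
\end{equation}
for all such $P,P'$.
To see this, take a ball containing all the supports.
The 1-Lipschitz functions on it that vanish at its center form a compact convex set, and $P\psi-P'\psi$ is continuous and affine in $\psi$ and in $(P,P')$.
By the minimax theorem \cite{sion}, one $\psi$ has $P\psi-P'\psi\ge\delta$ for all $P,P'$.
Add a suitable constant and extend it to a 1-Lipschitz function on $\R^{2n}$.
We choose $\psi_{\bar x,\theta',\theta}=-\psi_{\bar x,\theta,\theta'}$.

To estimate $u_t$, put $t_1=\max\{0,t-N\}$ and
\[
J=\{t_1+1,t_1+3,\dots,t_1+2\lfloor N/2\rfloor-1\}.
\]
Let $\bar x_j$ be $g(y_{j-1})$ rounded to $\mathbb Z^n$.
We say that $\theta$ \emph{beats} its rival $\theta'$ if
\begin{equation}
\sum_{j\in J}\psi_{\bar x_j,\theta,\theta'}(y_j,y_{j+1})>0. \label{eq:beats}
\end{equation}
The estimate $\hat u_t$ is the input of a hypothesis that beats all its rivals, or zero if there is none.
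The construction does not use $s$, $\lambda$ or $\rho$, and it is causal for $t\ge N$.

\subsection{Separation of Inputs}

We need to show that hypotheses with distant inputs are rivals.
The difficulty is that a change in the noise law might compensate for a change in the state law.
We will encode this compensation by a holomorphic function.
The next lemma finds a point where the size of such a function controls its derivative.

\begin{lemma}\label{l:point}
Let $f$ be a $\mathbb C^n$-valued map, holomorphic near $\D(2K)$, with $\|f\|\le C_0$ on $\D(2K)$.
Let $4/K\le\tau\le1$.
There is $a_*\in\R^n$ with $\|a_*\|\le K/2$ such that, for $\Gamma=\|f(a_*)\|+C_0e^{-\tau K/4}$,
\begin{equation}
\|\nabla f(a+z)\|\le e^3\tau\Gamma e^{3\tau\|z\|} \label{eq:point}
\end{equation}
whenever $a\in\{0,a_*\}$, $z\in\mathbb C^n$ and $\|z\|\le K/4$.
\end{lemma}

\begin{proof}
Put $\tilde f(z)=f(z)e^{-\tau z\cdot z/K}$ and
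\[
\Gamma_1=\max\Big\{C_0e^{-\tau K/4},\max_{x\in\R^n,\,\|x\|\le K}\|\tilde f(x)\|\Big\}.
\]
If the second term is larger, let $a_*$ attain it, which forces $\|a_*\|\le K/2$.
Otherwise let $a_*=0$.
In both cases, $\Gamma_1e^{\tau\|a_*\|^2/K}\le\Gamma$.

Fix a real unit vector $v$ and a chord of the ball $\|x\|\le K$ parallel to $v$.
The points $x+itv$, with $x$ on the chord and $0\le t\le K/2$, form a rectangle in a complex line.
On its bottom, sides and top, $\|\tilde f\|$ is at most $\Gamma_1$, $C_0e^{-3\tau K/4}$ and $C_0e^{\tau K/4}$, respectively.
So $\|\tilde f\|\le\Gamma_1e^{\tau t}$ on the boundary.
The same bound holds inside, because $\log\|\tilde f\|-\tau t$ is subharmonic.
For $z=x+iy$ with $\|z\|\le K/2$, we obtain
\[
\|f(a+z)\|\le\Gamma_1e^{\tau\|a+x\|^2/K+\tau\|y\|}\le\Gamma e^{3\tau\|z\|}.
\]
Cauchy's estimate with radius $1/\tau$ gives \eqref{eq:point}.
\end{proof}

\begin{proposition}\label{p:stability}
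Let Assumption~\ref{a:system} hold, and suppose that the system is invertible or that $p_1=p_1'$.
There is $\delta_0>0$ such that, if $P\in\mathcal P_{\bar x}(\theta)$ and $P'\in\mathcal P_{\bar x}(\theta')$ satisfy $\W(P,P')\le\delta\le\delta_0$, then
\[
\|u-u'\|\le C\big(\log(1/\delta)\big)^{-s}.
\]
If the system is also $\rho$-analytic, then $\|u-u'\|\le C\delta^c$.
\end{proposition}

\begin{proof}
Write $G=G_u$ and $W=G(X)$ in \eqref{eq:pair}, and use primes for the second law.
Translate the first component by $-\bar x$ and the second by $-g(\bar x)$, and redefine $G,G',h$ accordingly.
Then $G(0)$, $G'(0)$ and all the random vectors are bounded by a constant $\varrho$.

Let $K=\log(1/\delta)/A$.
We call a quantity \emph{negligible} if its norm is at most $e^{CK}\delta^c$, with $C,c$ independent of $A$.
We write $\simeq$ for equality up to a negligible term.
Multiplication by $e^{CK}$ preserves negligibility.
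Only finitely many such bounds occur, so we can fix $A$ to make all of them at most $e^{-K}$.
By decreasing $\delta_0$, we may then take $K$ as large as needed.

We use the two-constants theorem \cite{ransford}, applied in one variable at a time, in the following form.
For some $c=c(n)\in(0,1)$, every entire function $F$ with values in a Hilbert space satisfies
\begin{equation}
\sup_{\D(t)}\|F\|\le\Big(\sup_{[-t,t]^n}\|F\|\Big)^c\Big(\sup_{\D(2t)}\|F\|\Big)^{1-c}. \label{eq:two}
\end{equation}

Define $M(\alpha,\beta)=\E e^{\alpha\cdot X+\beta\cdot W}$ and $m_i(\alpha)=\E e^{\alpha\cdot\zeta_i}$.
For complex arguments of size $O(K)$, these functions and their first derivatives are bounded by $e^{CK}$.
For real arguments, $m_i\ge1$ by Jensen's inequality.
The exponentials are $e^{CK}$-Lipschitz on bounded sets, so $\W(P,P')\le\delta$ gives
\begin{equation}
m_1(\alpha)M(\alpha,\beta)m_2(\beta)\simeq m_1'(\alpha)M'(\alpha,\beta)m_2'(\beta). \label{eq:mgf}
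\end{equation}
Let $\Omega_0=C_1K$ for a large constant $C_1$.
We view $V(\alpha)=M(\alpha,\cdot)m_2(\cdot)$ as an element of $L^2(\D(2\Omega_0))$ with normalized Lebesgue measure.
Then \eqref{eq:mgf} gives $m_1V\simeq m_1'V'$.
For holomorphic functions, this $L^2$ norm controls the values on $\D(\Omega_0)$ and the gradient at zero.

\emph{Step 1: If the system is invertible, then $\|V\|,\|V'\|\ge e^{-CK}$ on $\D(8K)$.}
The range of $G$ is open and closed, so $G$ is a bijection of $\R^n$.
Fix $\alpha=a+i\xi\in\D(8K)$.
Let $\varphi(w)$ be $e^{-i\xi\cdot G^{-1}(w)}$ times a fixed, compactly supported Lipschitz cutoff that equals one for $\|w\|\le\varrho$.
This function is $CK$-Lipschitz.
Hence $\|k_{\Omega_0}*\varphi-\varphi\|_\infty\le1/2$ for large $C_1$.
Since $e^{\alpha\cdot X}\varphi(W)=e^{a\cdot X}$,
\[
\big|\E\, e^{\alpha\cdot X}(k_{\Omega_0}*\varphi)(W)\big|\ge\tfrac12\E e^{a\cdot X}\ge e^{-CK}.
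\]
By Fourier inversion, the left side is at most $C\Omega_0^n\sup_{\beta\in\D(\Omega_0)}|M(\alpha,\beta)|$.
By \eqref{eq:two}, $|M(\alpha,\beta)|\ge e^{-CK}$ at some real $\beta\in[-\Omega_0,\Omega_0]^n$.
At that point $m_2(\beta)\ge1$, which proves the bound for $V$.
The same argument applies to $V'$.

\emph{Step 2: There is a holomorphic $r$ with $V\simeq e^rV'$ on $\D(4K)$.}
If $p_1=p_1'$, divide \eqref{eq:mgf} by $m_1\ge1$ for real $\alpha$ and apply \eqref{eq:two}.
This proves the claim with $r=0$.

Otherwise the system is invertible.
The entire function $U=V\otimes V'-V'\otimes V$ is negligible on $[-8K,8K]^n$, because $V\simeq(m_1'/m_1)V'$ there.
By \eqref{eq:two}, it is negligible on $\D(8K)$.
Put $R_0=\langle V,V'\rangle/\|V'\|^2$, with the inner product linear in its first argument.
Direct computation gives
\begin{align*}
\|U\|^2&=2\|V'\|^2\,\|V-R_0V'\|^2,\\
\bar\partial_jR_0&=\langle V-R_0V',\partial_jV'\rangle/\|V'\|^2.
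\end{align*}
By Step 1, both $V-R_0V'$ and $\bar\partial_jR_0$ are negligible on $\D(8K)$.

Let $\mathcal C_j$ be the Cauchy integral in the $j$-th variable over the circle of radius $8K$.
The function $R=\mathcal C_1\cdots\mathcal C_nR_0$ is holomorphic in the interior of $\D(8K)$, and
\[
R_0-R=\sum_j\mathcal C_1\cdots\mathcal C_{j-1}(I-\mathcal C_j)R_0.
\]
The Cauchy--Pompeiu formula bounds $|(I-\mathcal C_j)R_0|$ by $16K\sup|\bar\partial_jR_0|$.
At points of $\D(4K)$, each $\mathcal C_i$ increases a uniform bound by a factor of at most two.
Thus $R\simeq R_0$ and $V\simeq RV'$ on $\D(4K)$.
Step 1 now gives $e^{-CK}\le|R|\le e^{CK}$.
So $R=e^r$, with $r$ holomorphic and $|\mathrm{Re}\,r|\le CK$.

We record the consequences, which hold in both cases.
Interior estimates for the harmonic function $\mathrm{Re}\,r$ give
\begin{equation}
\|\nabla r\|\le C_0,\qquad\|\nabla^2r\|\le C/K\quad\text{on }\D(2K). \label{eq:rough}
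\end{equation}
The construction commutes with complex conjugation, so $d_a=\nabla r(a)$ is real for real $a$.
Take the value and the gradient of $V\simeq e^rV'$ at $\beta=0$.
Since $\zeta_2$ and $\zeta_2'$ are zero-mean,
\begin{equation}
\E[Ze^{\alpha\cdot X}]\simeq e^{r(\alpha)}\E[Z'e^{\alpha\cdot X'}]\quad\text{on }\D(4K), \label{eq:mult}
\end{equation}
for $(Z,Z')=(1,1)$ and for each coordinate pair $(Z,Z')=(W_j,W_j')$.
Finally, $\|\E X-\E X'\|\le\delta$, because $\zeta_1$ and $\zeta_1'$ are zero-mean.
The value and gradient of \eqref{eq:mult} at $\alpha=0$, with $Z=Z'=1$, therefore give $d_0\simeq0$.

\emph{Step 3: An inequality for $\|u-u'\|$ and $\nabla r$.}
Let $4/K\le\tau\le1$ and $1\le\Omega\le K/8$ be parameters.
The constants in this step do not depend on them.
Apply Lemma~\ref{l:point} to $f=\nabla r$ to obtain $a_*$ and $\Gamma$.
For $a\in\{0,a_*\}$, put
\[
q_a(\xi)=r(a+i\xi)-r(a)-i\xi\cdot d_a.
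\]
Let $\E_a[\,\cdot\,]=\E[\,\cdot\,e^{a\cdot X}]/\E e^{a\cdot X}$, and define $\E_a'$ in the same way from $X'$.
Divide \eqref{eq:mult} at $a+i\xi$ by its version at $a$ with $Z=Z'=1$.
For real $\|\xi\|\le K$, this gives
\[
\E_a[Ze^{i\xi\cdot X}]\simeq e^{q_a(\xi)}\E_a'[Z'e^{i\xi\cdot(X'+d_a)}].
\]
Define $T_a$ by $\widehat{T_aF}=(e^{q_a}-1)\hat k(\cdot/\Omega)\hat F$.
If $\|F\|_1\le C$, Fourier inversion yields
\begin{multline}
\E_a[Z\,(k_\Omega*F)(X)]\\
\simeq\E_a'[Z'\,(k_\Omega*F+T_aF)(X'+d_a)]. \label{eq:transfer}
\end{multline}

We choose $F$ using the two vector fields
\[
v_1(x)=\frac{h(x)(u-u')}{\|u-u'\|},\quad v_2(x)=\frac{G(x)-G(x-d_{a_*})}{\|d_{a_*}\|}.
\]
A field with zero denominator is not needed and is omitted.
In particular, $v_2$ occurs only in the invertible case.
Both fields satisfy $\lambda\le\|v_i\|\le\Lambda$, and Assumption~\ref{a:system} gives them a fixed modulus of continuity.
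Let $\chi_i$ be the convolution of $v_i\mathbf 1\{\|x\|\le\varrho+C_0+1\}$ with a Gaussian of small constant width.
Then $\|\chi_i-v_i\|\le\lambda/2$ on the ball of radius $\varrho+C_0$, so
\begin{equation}
\chi_i(x)\cdot v_i(x)\ge\lambda^2/2\quad\text{for }\|x\|\le\varrho+C_0. \label{eq:positive}
\end{equation}
Let $\mathcal F$ consist of the functions $\chi_i\cdot G$ and the coordinates of the $\chi_i$.
The $\chi_i$ and their derivatives have Gaussian decay, and $G$ grows at most linearly.
Hence $\|F\|_1+\|F\|_{C^s}\le C$ for $F\in\mathcal F$.
Set
\[
\mathcal E=\max_{F\in\mathcal F,\ a\in\{0,a_*\}}\big(\|F-k_\Omega*F\|_\infty+\|T_aF\|_\infty\big).
\]

Since $W=G(X)$, we can evaluate $\E_a[\chi_i(X)\cdot W]$ by \eqref{eq:transfer} in two ways.
The first takes $Z=1$ and $F=\chi_i\cdot G$.
The second takes $Z=W_j$ and $F=(\chi_i)_j$, and sums over $j$.
Subtracting the results gives
\begin{multline}
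\big|\E_a'\big[\chi_i(X'+d_a)\cdot\big(G(X'+d_a)-G'(X')\big)\big]\big|\\
\le C(\mathcal E+e^{-K}). \label{eq:twoways}
\end{multline}
For $a=0$, the difference $G(X'+d_a)-G'(X')$ equals $\|u-u'\|v_1(X'+d_0)$ up to a term of norm at most $\Lambda\|d_0\|$, which is negligible.
By \eqref{eq:positive} and \eqref{eq:twoways} with $i=1$, we get $\|u-u'\|\le C(\mathcal E+e^{-K})$.
For $a=a_*$, the difference equals
\[
\|d_{a_*}\|v_2(X'+d_{a_*})+h(X')(u-u').
\]
Taking $i=2$ gives the same bound for $\|d_{a_*}\|$.
By the definition of $\Gamma$,
\begin{equation}
\|u-u'\|+\Gamma\le C(\mathcal E+e^{-\tau K/4}). \label{eq:main}
\end{equation}

\emph{Step 4: Bounding $\mathcal E$ in terms of $\Gamma$.}
Put $\bar s=\min\{s,2\}$ and $\gamma=(3-\bar s)/2\in[1/2,1)$.
Choose $\tau=4s(\log K)/K$, so that $e^{-\tau K/4}=K^{-s}$.
Fix $c_0>0$ with $24sc_0<1-\gamma$.
For large $K$, \eqref{eq:point} gives
\[
\|\nabla^2r(a+z)\|\le\mu:=\Gamma K^{-\gamma}\quad\text{for }\|z\|\le2c_0K.
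\]
Since $0<\Gamma\le2C_0$, we may assume $0<\mu\le1$.
Choose $\Omega=\min\{c_0K,\mu^{-1/2}\}$.

For complex $\|\xi\|\le2$, Taylor's formula gives $|q_a(\Omega\xi)|\le2\mu\Omega^2\le2$.
Let $p$ be the kernel with $\hat p(\xi)=(e^{q_a(\Omega\xi)}-1)\hat k(\xi)$.
By Cauchy's estimates, the derivatives of $\hat p$ up to order $n+3$ are bounded by $C\mu\Omega^2$.
Hence
\[
\int(1+\|y\|^2)|p(y)|\,dy\le C\mu\Omega^2.
\]
The moments of $p$ of orders zero and one vanish, because $\hat p$ and its gradient vanish at zero.
Expanding $F$ to first order in $T_aF(x)=\int p(y)F(x-y/\Omega)\,dy$ gives $\|T_aF\|_\infty\le C\mu\Omega^{2-\bar s}$.
All moments of $k$ of positive order vanish, so also $\|F-k_\Omega*F\|_\infty\le C\Omega^{-s}$.
Thus $\mathcal E\le C(K^{-s}+\mu^{\bar s/2})$, and \eqref{eq:main} becomes
\[
\|u-u'\|+\Gamma\le CK^{-s}+C(\Gamma K^{-\gamma})^{\bar s/2}.
\]
If $s\ge2$, the last term is at most $\Gamma$ for large $K$.
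If $s<2$, Young's inequality bounds it by $\Gamma+CK^{-\gamma s/(2-s)}$, and $\gamma\ge2-s$.
In both cases, $\|u-u'\|\le CK^{-s}$.

For a $\rho$-analytic system, we choose the parameters differently.
Each $\chi_i$ is entire and has Gaussian decay on the strip.
Shifting the contour gives $|\hat F(\xi)|\le Ce^{-\rho\|\xi\|}$ for $F\in\mathcal F$.
Take $\Omega=cK$, with $c$ so small that \eqref{eq:rough} implies $|q_a(\xi)|\le\rho\|\xi\|/4$ for $\|\xi\|\le\Omega$.
For $\tau\le\min\{1,\rho/12\}$, \eqref{eq:point} also gives
\[
|q_a(\xi)|\le C\tau\Gamma\|\xi\|^2e^{\rho\|\xi\|/4}.
\]
Using $|e^q-1|\le|q|e^{|q|}$ and integrating over $\xi$, we obtain $\mathcal E\le Ce^{-cK}+C\tau\Gamma$, with $C$ independent of $\tau$.
For a small constant $\tau$, the left side of \eqref{eq:main} absorbs the term in $\Gamma$.
This leaves $\|u-u'\|\le Ce^{-cK}=C\delta^{c/A}$.
\end{proof}

\subsection{Estimation Error}

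\begin{theorem}\label{t:upper}
Let Assumptions~\ref{a:system}--\ref{a:noise} hold.
Suppose that the system is invertible or that the measurement noise law is known.
For $N\ge N_0$ and any $t<T$, with probability at least $1-e^{-\sqrt N}$,
\[
\|\hat u_t-u_t\|\le C(\log N)^{-s}.
\]
If the system is also $\rho$-analytic, the bound improves to $CN^{-c}$.
\end{theorem}

\begin{proof}
Let $\mathcal G_j$ be the $\sigma$-field generated by $x_0$ and $\{\epsilon_i,\nu_i\}_{i<j}$.
Let $\theta^\circ$ consist of $u_{t_1}$ and the true laws of $\nu_j$ and $\epsilon_j+\nu_{j+1}$.
Let $\theta^*\in\Theta$ be a nearest hypothesis, with ties broken in a fixed order.
It is $\mathcal G_{t_1+1}$-measurable and within $\delta/8$ of $\theta^\circ$.

Fix $j\in J$.
Both $x_j$ and $\bar x_j$ are $\mathcal G_j$-measurable, and $\|x_j-\bar x_j\|\le\Lambda b+\Lambda+b+\sqrt n$.
Replacing $u_j$ by $u_{t_1}$ in the formula for $y_{j+1}$ moves it by at most $\Lambda LN\le\Lambda b/\sqrt N\le\delta/8$.
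After this replacement, the law of $(y_j,y_{j+1})$ given $\mathcal G_j$ belongs to $\mathcal P_{\bar x_j}(\theta^\circ)$.
So the actual conditional law is within $\delta/4$ of $\mathcal P_{\bar x_j}(\theta^*)$ in the distance $\W$.

By \eqref{eq:test}, each summand of \eqref{eq:beats} for $\theta^*$ against a rival has conditional mean at least $\delta/4$.
The summand is $\mathcal G_{j+2}$-measurable and, given $\mathcal G_j$, lies in an interval of length $C$.
Condition on $\mathcal G_{t_1+1}$ and apply the Azuma--Hoeffding inequality.
Since $N\delta^2=\delta^{-n-2}\ge N^{3/5}$, the probability that $\theta^*$ fails to beat some rival is at most
\[
|\Theta|e^{-cN\delta^2}\le e^{-\sqrt N}.
\]

Outside this event, a winning hypothesis exists, and no winner is a rival of $\theta^*$.
Proposition~\ref{p:stability} then bounds the distance from $\hat u_t$ to the input of $\theta^*$.
That input is within $\delta/(8\Lambda)+b/\sqrt N$ of $u_t$.
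Substituting $\delta=N^{-1/(n+4)}$ completes the proof.
\end{proof}

The error never exceeds two, so the same rates hold in expectation.
Fix $m\le n$, $s>1$, $b>0$, $\lambda\le1/2$ and $\Lambda\ge3/2$.
Theorems~\ref{t:lower} and~\ref{t:upper} show that the minimax error of the invertible systems satisfying Assumption~\ref{a:system} lies between $c(\log N)^{-s}$ and $C(\log N)^{-s}$ for all large $N$.
Revealing both noise laws does not change this order.

\section{EXTENSIONS TO OTHER SYSTEM CLASSES}\label{s:ext}

\textbf{A Single Smooth System:}
The system in Theorem~\ref{t:lower} depends on $N$.
One system suffices if the known initial state and the noise laws may depend on $T$ and $L$.
For each pair of positive integers $(K,T)$ with $K\ge b$, reserve an interval of length $2b(T+1)$, with gaps of at least two between intervals.
Place the ripple \eqref{eq:ripple} on it, centered at the midpoint, and taper the ripple to zero over a unit length with a fixed smooth profile.
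Started at the midpoint, both trajectories in Proposition~\ref{p:lower} stay in the interval up to time $T$, so the proposition applies.

The amplitudes $\eta=c\kappa\Delta^s$ give Theorem~\ref{t:lower} with one map $g$.
The amplitudes $\eta=ce^{-(\log K)^2}$ give an invertible $g$ whose derivatives of every positive order are bounded.
With $K=\lceil2C_*\log N\rceil$, its minimax error is at least $\exp(-C(\log\log N)^2)$ for large $N$.
This decays more slowly than any power of $N$.

\textbf{Analytic Systems:}
The exponent in the analytic case of Theorem~\ref{t:upper} cannot be universal.
Let $\rho\le b/(4\pi C_*)$, and choose
\[
K=\lceil2C_*\log(4\pi N)\rceil,\qquad\eta=\frac{\Delta}{4\pi}e^{-2\pi\rho/\Delta}.
\]
The map \eqref{eq:ripple} has $|g'-1|\le1/2$ on the strip of half-width $\rho$.
Moreover, $C_*\log(N\Delta/\eta)=C_*\log(4\pi N)+2\pi C_*\rho K/b\le K$.
For large $N$, Proposition~\ref{p:lower} gives the lower bound $cbN^{-C\rho/b}/\log N$, with absolute constants.
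The best exponent therefore tends to zero with $\rho/b$.

\textbf{Non-Invertible Systems:}
Theorem~\ref{t:upper} needs invertibility or a known measurement noise law.
When both are absent, substituting measurements for states already gives the best worst-case order as $N\to\infty$.

\begin{proposition}\label{p:floor}
Let $n=m=1$, $h\equiv1$, $|g'|\le\Lambda$ and $|g''|\le\kappa$.
Under Assumptions~\ref{a:input} and~\ref{a:noise}, the average of $y_{j+1}-g(y_j)$ over $t_1\le j<t_1+N$ estimates $u_t$ with expected error at most
\[
(3+\Lambda)b/\sqrt N+\kappa b^2/2.
\]
Conversely, let $\kappa,b\le1$ and $g(x)=\kappa\cos x$.
With the laws of the noise and of $x_0$ unknown, the minimax error is at least $\kappa b^2/5$ for every $T$ and $L$.
\end{proposition}

\begin{proof}
Up to an error of $\kappa b^2/2$, the $j$-th term equals $u_j+\epsilon_j+\nu_{j+1}-g'(x_j)\nu_j$.
Each of the three noise sequences consists of martingale differences, and $|u_j-u_t|\le LN\le b/\sqrt N$.
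This gives the upper bound.

For the lower bound, let $\hat x_0=0$.
In the first model, $x_0$ and all $\epsilon_j$ are uniform on $\{-b,b\}$, $\nu_j=0$, and $u_j=-\kappa\cos b$.
In the second, $x_0=\epsilon_j=0$, $\nu_j$ is uniform on $\{-b,b\}$, and $u_j=-\kappa$.
Both models produce i.i.d.\ outputs that are uniform on $\{-b,b\}$.
One of the two expected errors is therefore at least $\kappa(1-\cos b)/2\ge\kappa b^2/5$.
\end{proof}

\section{CONCLUSION}

We determined how far the non-linear extension of \cite{curi} can be improved for bounded, slowly varying inputs and a measured full state.
Over invertible systems of smoothness $s>1$, the linearization error can be removed, and the best worst-case rate is $(\log N)^{-s}$ whether or not the noise laws are known.
Analyticity in a strip restores a polynomial rate, whose optimal exponent we have not determined.
Our logarithmic lower bound uses a perturbed integrator and lattice-valued process noise, so strict contractions or smooth process noise may allow faster rates.
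We also leave open whether an efficient algorithm attains the minimax rate.

\end{document}
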